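# Where First-Order Formulas Have Small Decision Diagrams: A Classification Of Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kučera and Martinek showed that the models of a monadic second-order formula on a graph of bounded treewidth fit into a decision diagram of linear size. Using their encoding of models, we determine exactly how far beyond bounded treewidth small representations exist for first-order formulas on hereditary graph classes. There are two thresholds. If the class is monadically dependent, then every formula has free binary decision diagrams (FBDDs) of size $O(n^{1+\varepsilon})$ for every $\varepsilon>0$. Otherwise, no exponent suffices for all formulas, even for decomposable negation normal forms (DNNFs). If the class has rank-width $n^{o(1)}$, then every formula has ordered binary decision diagrams (OBDDs) of size $O(n^{1+\varepsilon})$. Otherwise, no exponent suffices for sentential decision diagrams (SDDs), or even for structured DNNFs. When edge variables are allowed, the thresholds become nowhere denseness and treewidth $n^{o(1)}$. The results concern the size of the representations, not the time needed to build them, and all lower bounds are unconditional.

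## 1 Introduction

The theorem of Courcelle (1990) decides monadic second-order (MSO) properties in linear time on graphs of bounded treewidth. Knowledge compilation asks for more: a single data structure that holds all models of a formula and supports counting, enumeration and optimization (Darwiche and Marquis 2002). Kučera and Martinek (2026) encode a model by propositional variables $[x=v]$ and $[v\in X]$. They obtain SDDs of linear size for bounded treewidth and OBDDs of linear size for bounded pathwidth. They also show that, for OBDDs, the exponent must grow with the treewidth.

We ask on which graph classes the exponent can be made independent of the formula, and how the answer depends on the kind of diagram. One free set variable already forces superpolynomial size on grids (Section 9.2). Following the theory of model checking, we therefore turn to first-order logic. For this logic we answer the question on all hereditary classes.

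Our main result is that every first-order formula has FBDDs, that is, deterministic read-once branching programs, of almost linear size on every *monadically dependent* class. Such classes include planar graphs, graphs of bounded degree, all nowhere dense classes and all classes of bounded twin-width. As far as we know, the bound is new even for planar graphs and for cubic graphs. On every other hereditary class the exponent is unbounded, even for DNNFs.

Our second result shows that OBDDs, SDDs and structured DNNFs share a more restrictive threshold, namely subpolynomial rank-width. This reverses the picture known for set variables. There, SDDs are fixed-parameter linear in the treewidth, while even nondeterministic read-once programs need a growing exponent (Razgon 2014). For first-order formulas, SDDs reach no more hereditary classes than OBDDs. They fail on planar graphs, where FBDDs succeed.

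Circuits for MSO on trees were studied by Amarilli et al. (2017), and converses for formulas with set variables by Amarilli et al. (2016, 2020). For first-order queries, the closest upper bound we know is that of Toruńczyk (2020), who builds circuits with permanent gates on classes of bounded expansion. Berkholz and Vinall-Smeeth (2023) classify the conjunctive queries of bounded arity that have small factorized representations on all databases. They restrict the query where we restrict the graph, and our DNNF lower bound adapts their argument for cliques.

Monadic dependence was recently shown to imply almost linear neighborhood complexity (Dreier et al. 2026a), almost bounded merge-width (Dreier et al. 2026b), and fixed-parameter tractable model checking (Dreier et al. 2026c). We use the first of these results. A fast algorithm does not by itself give a small FBDD, because an FBDD may never look at a variable twice. Overcoming this restriction is the main new step.

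Section 2 collects definitions and known facts, and Section 3 states the theorems. Sections 4 and 5 prepare the logical and structural tools. The upper bounds are proved in Sections 6 and 7, and the lower bounds in Section 8. Section 9 treats edge and set variables, and Section 10 concludes.

## 2 Background

### 2.1 Graphs And Their Width Parameters

Graphs $G=(V,E)$ are finite and simple, and we assume $n=|V|\ge2$. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. A graph parameter is *subpolynomial* on a class if it is $O(n^\varepsilon)$ for every $\varepsilon>0$. We write $\log$ for the binary logarithm.

For $A,B\subseteq V$, let $G[A,B]$ be the submatrix of the adjacency matrix with rows $A$ and columns $B$. Ranks are over $GF(2)$. The *cut-rank* of $A$ is the rank of $G[A,V\setminus A]$. A *rank decomposition* is a tree of maximum degree three with leaf set $V$. Its width is the largest cut-rank of the set of leaves on one side of an edge. The *rank-width* of $G$ is the least such width (Oum and Seymour 2006).

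A graph $F$ is *$\lambda$-subdivided in* $H$ if some subgraph of $H$ arises from $F$ by replacing the edges with internally disjoint paths of length at most $\lambda$. Let $\operatorname{dens}_\lambda(H)$ be the maximum of $|E(F)|/|V(F)|$ over these $F$. A class is *nowhere dense* if, for every $\lambda$, some clique is $\lambda$-subdivided in none of its members. It is *weakly sparse* if it excludes some $K_{t,t}$ as a subgraph.

Given a linear order on $V(H)$, the set $\operatorname{WReach}_R[v]$ consists of all $p$ such that some path of length at most $R$ from $v$ to $p$ has $p$ as its least vertex. The *weak coloring number* $\operatorname{wcol}_R(H)$ is the minimum, over all orders, of $\max_v|\operatorname{WReach}_R[v]|$.

**Fact 1** (Nešetřil and Ossona de Mendez 2012; Zhu 2009; Grohe et al. 2018).

- (a) On a nowhere dense class, $\operatorname{dens}_\lambda$ is subpolynomial for every $\lambda$.
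- (b) For every $R$ there is $e$ such that $\operatorname{wcol}_R(H)\le(2+\operatorname{dens}_{2R+1}(H))^e$ for all graphs $H$.

### 2.2 First-Order Logic And Monadic Dependence

Formulas are built from the atoms $E(x,y)$ and $x=y$ using $\neg$, $\wedge$ and quantification over vertices. Auxiliary formulas may also use unary predicates. Our upper bounds hold, with the same proofs, when the input formula uses such predicates too.

A *transduction* takes a fixed number of copies of a graph and links the copies of each vertex. It then adds a fixed number of arbitrary unary predicates, redefines the edges by a fixed formula, and passes to an induced subgraph. A class is *monadically dependent* if no transduction produces all graphs from it. Transductions compose, so they preserve this property.

**Fact 2.** Let $\mathcal C$ be monadically dependent.

- (a) (Baldwin and Shelah 1985, with the Sauer–Shelah lemma.) For every formula $\theta(\bar x;\bar y)$ with unary predicates there is $d$ with the following property. In every unary expansion of every $G\in\mathcal C$, and for every set $P$ of tuples, there are at most $(|P|+1)^d$ distinct sets $\{\bar b\in P:\theta(\bar a;\bar b)\}$ as $\bar a$ varies.
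- (b) (Dreier et al. 2026a.) For every $\eta>0$, every $G\in\mathcal C$ and every nonempty $A\subseteq V$, the vertices of $G$ have $O(|A|^{1+\eta})$ distinct neighborhoods in $A$. The constant depends only on $\mathcal C$ and $\eta$.

**Fact 3** (Adler and Adler 2014; Dvořák 2018). A class is nowhere dense if and only if it is weakly sparse and monadically dependent.

A graph has *twin-width* at most $d$ if its partition into singletons can be merged into one part, two parts at a time, so that at all times each part is complete or anticomplete to all but at most $d$ other parts.

**Fact 4** (Dreier et al. 2024, Theorems 1.8 and 1.10). Let $\mathcal C$ be hereditary.

- (a) If $\mathcal C$ is not monadically dependent, then there are formulas $\mathit{vert}(x)$ and $\mathit{edge}(x,y)$ and a constant $b$ with the following property. For every graph $F$ on $N\ge2$ vertices, these formulas define a copy of $F$ in some $G\in\mathcal C$ with at most $N^b$ vertices.
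- (b) If $\mathcal C$ has subpolynomial twin-width, then it is monadically dependent.

### 2.3 Decision Diagrams And Circuits

In a *binary decision diagram*, each inner node of a rooted acyclic graph tests a variable and has one successor for each value. The sinks carry the output. The diagram is an *FBDD* if no path tests a variable twice. It is an *OBDD* if, moreover, all paths follow one variable order.

A *DNNF* is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants, in which the two inputs of each $\wedge$-gate mention disjoint sets of variables. A *v-tree* is a rooted binary tree whose leaves are the variables. A DNNF is *structured* by a v-tree if, for each $\wedge$-gate, some node has the variables of one input below its left child and those of the other below its right child. The size $|D|$ counts nodes or gates.

Up to constant factors in size, each language in the following chains is contained in the next one (Darwiche and Marquis 2002; Darwiche 2011):

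$$\text{OBDD}\subseteq\text{SDD}\subseteq\text{structured d-DNNF}\subseteq\text{structured DNNF},$$

$$\text{FBDD}\subseteq\text{decision-DNNF}\subseteq\text{d-DNNF}\subseteq\text{DNNF}.$$

Our proofs involve only the ends of the chains.

**Fact 5** (Pipatsrisawat and Darwiche 2010; Bova et al. 2016). Let $D$ be a structured DNNF, and let $P$ be the set of variables below a node of its v-tree. The set of satisfying assignments of $D$ is a union of at most $|D|+1$ *rectangles*. A rectangle is a set closed under combining the values on $P$ of one member with the remaining values of another.

## 3 Our Results

We use the encoding of Kučera and Martinek (2026).

**Definition 1.** Let $\varphi(x_1,\dots,x_k)$ be a formula and $G$ a graph. There is a decision variable $[x_j=v]$ for each $j\le k$ and $v\in V$. The boolean function $\mathcal F_{\varphi,G}$ accepts an assignment if, for each $j$, exactly one variable $[x_j=v_j]$ is true, and $G\models\varphi(v_1,\dots,v_k)$.

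**Definition 2.** Let $\mathcal L$ be a representation language. A class $\mathcal C$ *has $\mathcal L$-exponent at most $c$* if, for every first-order $\varphi$, the functions $\mathcal F_{\varphi,G}$ with $G\in\mathcal C$ have representations in $\mathcal L$ of size $O(n^c)$. The hidden constant may depend on $\mathcal C$, $\varphi$ and $c$ in any way.

We say that $\mathcal L$ is *fixed-parameter polynomial* on $\mathcal C$ if this holds for some $c$. It is *almost linear* on $\mathcal C$ if this holds for every $c>1$.

**Theorem 1.** For a hereditary graph class $\mathcal C$, the following are equivalent.

- (a) $\mathcal C$ is monadically dependent.
- (b) FBDDs are almost linear on $\mathcal C$.
- (c) DNNFs are fixed-parameter polynomial on $\mathcal C$.

The implication from (a) to (b) holds for all classes.

**Theorem 2.** For a hereditary graph class $\mathcal C$, the following are equivalent.

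- (a) $\mathcal C$ has subpolynomial rank-width.
- (b) OBDDs are almost linear on $\mathcal C$.
- (c) Structured DNNFs are fixed-parameter polynomial on $\mathcal C$.

The logic of Kučera and Martinek also has edge variables, an incidence predicate, and decision variables $[x=e]$ for edges $e$. Its first-order fragment is classified as well.

**Theorem 3.** Suppose that formulas may use edge variables, and let $\mathcal C$ be hereditary. Then conditions (b) and (c) of Theorem 1 are each equivalent to $\mathcal C$ being nowhere dense. Conditions (b) and (c) of Theorem 2 are each equivalent to $\mathcal C$ having subpolynomial treewidth.

The idea behind the FBDD is already visible on graphs of bounded degree. The diagram goes through the vertices until it finds the value $u$ of some variable, and then it inspects a ball around $u$. After that, the formula no longer cares which vertex $u$ was. The diagram still does, since it must skip this ball later. Remembering $k$ values in this way would cost $n^k$ nodes.

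We let the diagram forget $u$ by reading more than necessary. It reads the balls around longer and longer dyadic intervals $J$ containing $u$. Once $J$ is finished, the set of vertices read depends on $J$ and not on $u$. Moreover, the vertex being read lies close to the next interval, which leaves only $O(\log n)$ possibilities for $J$. Values found along the way are handled recursively. Section 5 provides substitutes for balls and intervals in every monadically dependent class.

Throughout, hidden constants never depend on $G$.

## 4 Counting The States

We first bound the information that a diagram must keep about the values it has found.

**Definition 3.** An *$m$-chain of length $s$* in $G$ is a sequence $A^0\subseteq\dots\subseteq A^s\subseteq V$ such that $G[A^t,V\setminus A^{t+1}]$ has rank at most $m$ for every $t<s$.

For a formula $\varphi(\bar x;\bar y)$, let $\varphi[A,B]$ be its matrix of truth values. The rows are indexed by tuples $\bar x$ from $A$ and the columns by tuples $\bar y$ from $B$.

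A plain composition argument would bound the number of distinct rows by a tower of exponentials in $m$. Monadic dependence makes the bound polynomial. Pilipczuk et al. (2018) combine locality and VC-dimension in a related way for sparse graphs.

**Lemma 1.** Let $\mathcal C$ be monadically dependent, and let $\varphi(\bar x;\bar y)$ have quantifier rank at most $q$. There is a constant $e$ such that, for every $G\in\mathcal C$, every $m\ge2$ and every $m$-chain of length $2^q$, the matrix $\varphi[A^0,V\setminus A^{2^q}]$ has at most $m^e$ distinct rows.

*Proof.* Put $B=V\setminus A^{2^q}$. We use induction on $\varphi$, for all splits of its variables.

An atom whose variables are all on one side gives at most two distinct rows. An equality between the sides is always false. For an atom $E(x,y)$ between the sides, $G[A^0,B]$ has rank at most $m$. Each row is then determined by its entries in a fixed set of at most $m$ columns, and Fact 2(a) applies.

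Negation preserves the number of distinct rows. For a conjunction, this number is at most the product of the numbers for the conjuncts.

Let $\varphi=\exists z\,\psi(\bar x,\bar y,z)$, and put $M=A^{2^{q-1}}$. Distinguishing $z\notin M$ from $z\in M$, we see that the row of a tuple $\bar a$ is determined by two objects:

1. the row of $\bar a$ in $\psi[A^0,V\setminus M]$, where $z$ is a column variable;
2. the set of rows of the tuples $\bar ac$, for $c\in M$, in $\psi[M,B]$, where $z$ is a row variable.

By induction on the two halves of the chain, both matrices have at most $m^{e'}$ distinct rows. Let $P$ contain one tuple for each distinct row of the second matrix. The second object is determined by the set of tuples in $P$ that satisfy, together with $\bar a$, the formula

$$\theta(\bar x;\bar x'z')=\exists z\in M\ \forall\bar y\in B\ \big(\psi(\bar x,\bar y,z)\leftrightarrow\psi(\bar x',\bar y,z')\big).$$

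This formula uses two new unary predicates and depends only on $\psi$. By Fact 2(a), there are at most $(m^{e'}+1)^d$ such sets. The number of distinct rows is thus at most $m^{e'}(m^{e'}+1)^d$. ∎

## 5 Sparse Decompositions

### 5.1 Factorizations

**Definition 4.** A *factorization* of $G$ is a bipartite graph $H$ with sides $V$ and $W$, together with sets $S_1(v),S_2(v)$ of $H$-neighbors of each $v\in V$, such that

$$uv\in E\iff|S_1(u)\cap S_2(v)|\text{ is odd}.$$

**Lemma 2.** Let $H$ be a factorization of $G$, and let $A,B\subseteq V$ be disjoint. If $Z\subseteq V(H)$ meets every path of length two from $A$ to $B$ in $H$, then $G[A,B]$ has rank at most $|Z|$.

*Proof.* Deleting the rows and columns in $Z$ lowers the rank by at most $|Z\cap V|$. What remains is a sum of matrices of rank at most one, one for each element of $Z\cap W$. ∎

The next lemma is close in spirit to the merge-width bounds of Dreier et al. (2026a,b). Its first half uses sampling in the tradition of Chazelle and Welzl (1989).

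**Lemma 3.** Let $\mathcal C$ be monadically dependent, $R\ge1$ and $\eta>0$. Every $G\in\mathcal C$ has a factorization $H$ with $O(n)$ vertices and $\operatorname{wcol}_R(H)=O(n^\eta)$.

*Proof.* Let $L$ be an integer to be chosen at the end, and put $b=n^{1/L}$. We *settle* the vertices in $L$ rounds.

*One round.* Let $Y$ be the set of unsettled vertices. For $0\le i<L$, choose $A_i\subseteq Y$ of size $O(b^i\log n)$ such that any two vertices with the same neighbors in $A_i$ differ in their adjacency to at most $|Y|/b^i$ vertices of $Y$. For $i=0$, or if $Y=\emptyset$, take $A_i=\emptyset$. Otherwise, $\lceil2b^i\ln n\rceil$ random elements of $Y$ work with positive probability, by a union bound over pairs of vertices.

Let $Z_i$ contain one vertex for each neighborhood in $A_i$ that occurs, and let $\pi_i:V\to Z_i$ map each vertex to its representative. Put $Z_L=V$. Then $|Z_0|=1$. Fact 2(b), with exponent $1+1/(2L)$, gives $|Z_i|=O(b^{i+1})$ for all $i$.

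A *correction* for $y\in Y$ is a pair $(p,i)$ with $1\le i\le L$ and $p\in Z_i$ such that $y$ is adjacent to exactly one of $p$ and $\pi_{i-1}(p)$. The total number of corrections is at most

$$\sum_{i=1}^L|Z_i|\cdot|Y|/b^{i-1}\le Cb^2|Y|$$

for a constant $C$. We settle the vertices that have at most $Cb^3$ corrections. If $Y\ne\emptyset$, fewer than $|Y|/b$ vertices remain. Hence none remain after $L$ rounds.

*The factorization.* Let $W=V\times\{1,\dots,L\}\times\{0,\dots,L\}$, where the second coordinate names a round. For $x\in V$ and a round $t$, define $x_{t,L}=x$ and $x_{t,i-1}=\pi_{i-1}(x_{t,i})$, using the maps of that round. Let $S_1(x)$ consist of all triples $(x_{t,i},t,i)$.

If $y$ is settled in round $t$, let $S_2(y)$ contain $(p,t,i)$ for each of its corrections $(p,i)$ in that round. Add $(p,t,0)$ if the single vertex $p\in Z_0$ is adjacent to $y$.

The adjacency of $x_{t,i}$ to $y$ differs from that of $x_{t,i-1}$ exactly when $(x_{t,i},i)$ is a correction. Hence $|S_1(x)\cap S_2(y)|$ is odd exactly when $xy\in E$. Let $H$ join each $v\in V$ to $S_1(v)\cup S_2(v)$. The vertices of $V$ have degree at most $s$ in $H$, for an integer $s\ge2$ with $s=O(b^3)$.

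The maps $\pi_i$ are definable from predicates for $A_i$ and $Z_i$. With one more predicate per round for the settled vertices, $H$ is obtained from $G$ by a transduction that depends only on $L$.

*Sparsity.* Put $\lambda=2R+1$. For a tuple $U=(U_1,\dots,U_\lambda)$ of subsets of $W$, define a subgraph $H_U$ of $H$. It keeps an edge $vp$, with $v\in V$, if for some $j$ the vertex $p$ is the only neighbor of $v$ in $U_j$.

The vertices of $V$ have degree at most $\lambda$ in $H_U$. Thus the graphs $H_U$, over all $G\in\mathcal C$ and all $U$, form a weakly sparse class obtained from $\mathcal C$ by a transduction. By Facts 3 and 1(a), $\operatorname{dens}_\lambda(H_U)=O(b)$.

Let $F$ be $\lambda$-subdivided in $H$. Put each element of $W$ into each $U_j$ independently with probability $1/s$. Any given edge of $H$ is kept on account of $U_j$ with probability at least $\frac1s(1-\frac1s)^{s-1}\ge\frac1{3s}$. Using $U_j$ for the $j$-th edge, each path of the subdivision survives with probability at least $(3s)^{-\lambda}$. So for some $U$, at least this fraction of the paths survives. It follows that

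$$\operatorname{dens}_\lambda(H)=O(s^\lambda b)=O\big(n^{(3\lambda+1)/L}\big).$$

The exponent in Fact 1(b) depends only on $R$, so a large enough $L$ proves the lemma. ∎

### 5.2 Guides

Consider sets $V(H)=X_0\supseteq X_1\supseteq\dots\supseteq X_L=\emptyset$. Let $H_\ell$ be $H$ without the edges incident to $X_\ell$. Thus $H_0$ is edgeless and $H_0\subseteq\dots\subseteq H_L=H$.

Write $N^a_\ell(T)$ for the set of vertices at distance at most $a$ from $T$ in $H_\ell$. This set grows with each of $a$, $\ell$ and $T$, and $N^a_\ell(N^{a'}_\ell(T))=N^{a+a'}_\ell(T)$.

**Definition 5.** A *guide* of radius $\rho$ for $H$ consists of such sets $X_\ell$ and a rooted binary tree with leaf set $V(H)$. We identify a node $J$ with the set of leaves below it. Each node has a level $\operatorname{lev}(J)\in\{0,\dots,L\}$. Leaves have level $0$, and levels do not decrease towards the root.

For a node $J$ of level $\ell$, its *region* is $\operatorname{Reg}(J)=N^\rho_\ell(J)$. Its *boundary* $\operatorname{Bd}(J)$ consists of the vertices of $X_\ell$ that lie in $\operatorname{Reg}(J)$ or have an $H$-neighbor in $\operatorname{Reg}(J)\setminus X_\ell$. The guide has *width* at most $m$ if:

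- **(G1)** every vertex lies in the regions of at most $m$ nodes;
- **(G2)** every boundary has at most $m$ vertices.

**Lemma 4.** Let $L,\rho\ge1$ and $R=2^L\rho+1$. If $H$ has $h\ge2$ vertices and $\operatorname{wcol}_R(H)\le c$, then $H$ has a guide of radius $\rho$ and width $O(Lc^2h^{1/L}\log h)$.

*Proof.* Fix an order witnessing the bound $c$, and put $b=h^{1/L}$. Let $Y_0=V(H)$. Let $Y_{i+1}$ consist of the vertices that lie in $\operatorname{WReach}_R[x]$ for more than $cb$ vertices $x\in Y_i$. By double counting, $Y_{i+1}$ is empty or has size less than $|Y_i|/b$. Hence $Y_L=\emptyset$. Define $X_\ell=Y_\ell\cup\dots\cup Y_L$.

**Claim.** Let $\ell<L$ and $z\in V(H)$. At most $2Lc^2b$ vertices $x\in X_\ell$ can be reached from $z$ by a path of length at most $R$ whose vertices other than $x$ avoid $X_{\ell+1}$.

To prove the claim, let $x\in Y_i$ with $\ell\le i<L$, and let $p$ be the least vertex of the path. Then $p$ belongs to both $\operatorname{WReach}_R[z]$ and $\operatorname{WReach}_R[x]$, so there are at most $c$ choices of $p$. Either $x=p$, or $p\notin Y_{i+1}$ and there are at most $cb$ choices of $x$. Summing over $i$ gives the claim.

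Next we assign centers, as in the neighborhood covers of Grohe et al. (2017). Put $z_0(v)=v$. For $1\le\ell\le L$, let $z_\ell(v)$ be the least vertex of the ball of radius $2^{\ell-1}\rho$ around $z_{\ell-1}(v)$ in $H_\ell$. The distance from $v$ to $z_\ell(v)$ in $H_\ell$ is at most $(2^\ell-1)\rho$.

Let $\mathcal P_\ell$ be the partition of $V(H)$ by the value of $z_\ell$, and let $\mathcal P_{L+1}=\{V(H)\}$. Each of these partitions refines the next. For $\ell=0,\dots,L$ and each part of $\mathcal P_{\ell+1}$, join the parts of $\mathcal P_\ell$ inside it by a balanced binary tree. Give the new inner nodes level $\ell$.

In the resulting tree, a node of level $\ell$ is a union of parts of $\mathcal P_\ell$ inside one part of $\mathcal P_{\ell+1}$. Each part of $\mathcal P_\ell$ is contained in $O(\log h)$ nodes of level $\ell$.

For (G1), it now suffices to show that $N^\rho_\ell(\{w\})$ meets at most $c$ parts of $\mathcal P_\ell$. This is clear for $\ell=0$. If $\ell\ge1$ and $v\in N^\rho_\ell(\{w\})$, then $w$ lies in the ball that defines $z_\ell(v)$. Inside that ball there is a path of length at most $2^\ell\rho$ from $w$ to $z_\ell(v)$. Therefore $z_\ell(v)\in\operatorname{WReach}_R[w]$.

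For (G2), let $J$ have level $\ell$. If $\ell=L$, its boundary is empty. Otherwise, let $z$ be the common value of $z_{\ell+1}$ on $J$. If $z\in X_{\ell+1}$, then $z$ is isolated in $H_{\ell+1}$, and $J=\operatorname{Bd}(J)=\{z\}$. If $z\notin X_{\ell+1}$, then each vertex of $\operatorname{Reg}(J)$ is joined to $z$ by a path of length at most $2^{\ell+1}\rho$ avoiding $X_{\ell+1}$. The claim then bounds $|\operatorname{Bd}(J)|$. ∎

**Lemma 5.** Let $\mathcal C$ be monadically dependent, $\rho\ge1$ and $\eta>0$. Every $G\in\mathcal C$ has a factorization with $O(n)$ vertices that has a guide of radius $\rho$ and width $O(n^\eta)$.

*Proof.* Choose $L\ge4/\eta$. Apply Lemma 3 with $R=2^L\rho+1$ and exponent $\eta/4$, and then apply Lemma 4. ∎

## 6 Upper Bound For FBDDs On Monadically Dependent Classes

We prove that (a) implies (b) in Theorem 1. Fix $\varphi(x_1,\dots,x_k)$ of quantifier rank $q$, where $k\ge1$. Put $r=2^{q+1}$ and $\rho=kr$. Let $H$ be a factorization of $G\in\mathcal C$ with a guide of radius $\rho$ and width at most $m$, where $m\ge2$.

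### 6.1 The Construction

Order $V(H)$ by listing the leaves of the guide from left to right. Let $J^+$ denote the parent of $J$. For $T\subseteq V(H)$, let $T_{<J}$ be the set of vertices of $T$ that precede all of $J$.

To *read* a vertex $v\in V$ means to test $[x_1=v],\dots,[x_k=v]$. The vertex is *marked* if one of these variables is true. Reading a vertex of $W$ tests nothing, and such a vertex is never marked. The whole run rejects as soon as some $x_j$ receives a second value. A run that continues has therefore found at most $k$ marked vertices.

The run consists of the call $\mathrm{Scan}(V(H),\operatorname{lev}(\text{root}))$ of the following procedure.

> **Algorithm 1: $\mathrm{Scan}(T,\ell)$**
>
> 1. Read the unread vertices of $T$ in order until a marked vertex $u$ is found. If there is none, return $0$.
> 2. Set $J\gets\{u\}$ and $i\gets1$.
> 3. While $J$ is not the root:
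>    - set $\ell'\gets\min(\ell,\operatorname{lev}(J^+))$;
>    - set $i'\gets\mathrm{Scan}\big(N^{ir}_{\ell'}(J^+\cap T),\ell'\big)$;
>    - set $i\gets i+i'$ and $J\gets J^+$.
> 4. Return $i$.

Each suspended call has found a marked vertex of its own. Hence at most $k$ calls are suspended at any time, and the run terminates. The counter $i$ is the number of marked vertices found by the call and its finished subcalls.

**Lemma 6.** Consider a call $\mathrm{Scan}(T,\ell)$, and let $S$ be the set of vertices read before it.

- (a) At each test of the loop condition, with $\lambda=\min(\ell,\operatorname{lev}(J))$, the set of read vertices is exactly
$$S\cup T_{<J}\cup N^{ir}_\lambda(J\cap T).$$
The marked vertices found since the call began lie in $N^{(i-1)r}_\lambda(J\cap T)$.
- (b) If the call returns $i$, the set of read vertices is then $S\cup N^{ir}_\ell(T)$. If $i\ge1$, the marked vertices found during the call lie in $N^{(i-1)r}_\ell(T)$.

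*Proof.* By induction, we may assume the lemma for the subcalls. Part (b) is clear for $i=0$. For $i\ge1$ it is part (a) at the root, since $\ell\le\operatorname{lev}(\text{root})$ in every call.

Part (a) holds at the first test, because $J=\{u\}$ has level $0$ and $H_0$ is edgeless. Consider one iteration, and let $T'=N^{ir}_{\ell'}(J^+\cap T)$. By part (b) for the subcall, the read set grows by

$$N^{i'r}_{\ell'}(T')=N^{(i+i')r}_{\ell'}(J^+\cap T).$$

This set contains both $N^{ir}_\lambda(J\cap T)$ and $T_{<J}\setminus T_{<J^+}$. This gives the formula for $J^+$.

If $i'\ge1$, the new marked vertices lie in $N^{(i'-1)r}_{\ell'}(T')=N^{(i+i'-1)r}_{\ell'}(J^+\cap T)$. The earlier ones lie in the latter set for every $i'\ge0$, by monotonicity. ∎

Consider a moment when a vertex $w$ is about to be read. Its *configuration* is

$$(J_1,i_1,\dots,J_d,i_d;w),$$

where $(J_a,i_a)$ are the current values of $(J,i)$ in the $a$-th suspended call, counted from the outermost. We have $i_a\ge1$ and $i_1+\dots+i_d\le k$.

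The configuration determines the arguments of all active calls. They are $T_1=V(H)$, $\ell_1=\operatorname{lev}(\text{root})$, and

$$\ell_{a+1}=\min(\ell_a,\operatorname{lev}(J_a^+)),\qquad T_{a+1}=N^{i_ar}_{\ell_{a+1}}(J_a^+\cap T_a).\tag{1}$$

By Lemma 6(a), it also determines the set of read vertices. Consequently, the next configuration depends only on the present one and on whether $w$ is marked. We add one final configuration for the end of the run, when all vertices have been read.

Two partial assignments of vertices to $x_1,\dots,x_k$ are *equivalent* at a configuration if they have the same domain and give $\varphi$ the same truth value under every completion by unread vertices. A *state* consists of a configuration and the equivalence class of the partial assignment found so far. We keep only the states that occur in some run.

A state and the bits read at $w$ determine the next state, or the rejection. Indeed, $w$ was unread, so equivalent assignments remain equivalent when both give the value $w$ to the same new variables.

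Replace each non-final state by a decision tree for the bits of $w$, whose leaves lead to the successor states or to the sink $0$. States with $w\in W$ are simply bypassed. A final state accepts if its assignments are total and satisfy $\varphi$.

The resulting diagram computes $\mathcal F_{\varphi,G}$. Each state determines its read set, and each transition adds one unread vertex to that set. The diagram is therefore an FBDD.

### 6.2 Complexity Of The FBDD

The sequence $\ell_1,\ell_2,\dots$ is nonincreasing. Hence (1) gives, for $1\le a\le b\le d$,

$$T_{b+1}\subseteq N^{(i_a+\dots+i_b)r}_{\operatorname{lev}(J_a^+)}(J_a^+).\tag{2}$$

**Lemma 7.** There are $O(|V(H)|\cdot m^k)$ configurations.

*Proof.* We have $w\in T_{d+1}$, so (2) gives $w\in\operatorname{Reg}(J_a^+)$ for every $a$. Given $w$, property (G1) leaves at most $m$ choices for $J_a^+$. There are then two choices for $J_a$ and at most $k$ for $i_a$. Finally, $d\le k$. ∎

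**Lemma 8.** Each configuration occurs in at most $2^k(km)^e$ states, where $e\ge1$ depends only on $\mathcal C$ and $\varphi$.

*Proof.* The final configuration has at most $2^k+1$ classes. Fix any other configuration, and put $\lambda_a=\min(\ell_a,\operatorname{lev}(J_a))$. For $0\le t\le2^q$, define

$$D_a^t=N^{(i_a-1)r+2t}_{\lambda_a}(J_a\cap T_a),\qquad A^t=V\cap\bigcup_{a=1}^dD_a^t.$$

These sets depend only on the configuration. By Lemma 6(a), all values found so far lie in $A^0$, and all of $A^{2^q}$ has been read. We show that the sets $A^t$ form a $km$-chain.

First, for each $a$ there is a node $K_a$ of level $\lambda_a$ with $D_a^{2^q}\subseteq\operatorname{Reg}(K_a)$. If $\lambda_a=\operatorname{lev}(J_a)$, take $K_a=J_a$. Otherwise $\lambda_a=\ell_a<\operatorname{lev}(\text{root})$, so $\ell_a=\operatorname{lev}(J_b^+)$ for some $b<a$. By (2),

$$D_a^{2^q}\subseteq N^{i_ar}_{\ell_a}(T_a)\subseteq N^{(i_b+\dots+i_a)r}_{\ell_a}(J_b^+)\subseteq\operatorname{Reg}(J_b^+),$$

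and we take $K_a=J_b^+$.

Now let $u,p,v$ be a path in $H$ with $u\in A^t$ and $v\in V\setminus A^{t+1}$. Choose $a$ with $u\in D_a^t$. Since $v\notin D_a^{t+1}$, the path meets $X_{\lambda_a}$. Its first vertex in $X_{\lambda_a}$ is either $u$ itself or a neighbor of a vertex of $D_a^{t+1}\setminus X_{\lambda_a}$. In both cases that vertex lies in $\operatorname{Bd}(K_a)$.

Thus $\bigcup_a\operatorname{Bd}(K_a)$ meets all such paths. By (G2) and Lemma 2, $G[A^t,V\setminus A^{t+1}]$ has rank at most $km$.

Fix one of the $2^k$ possible domains of the partial assignment, and treat its variables as row variables. Assignments with the same row in $\varphi[A^0,V\setminus A^{2^q}]$ are equivalent, because all unread vertices lie outside $A^{2^q}$. Lemma 1 bounds the number of distinct rows by $(km)^e$. ∎

Each state contributes fewer than $2^k$ decision nodes, so the FBDD has size $O(|V(H)|\cdot m^{k+e})$. The numbers $k$, $e$ and $\rho$ do not depend on the choice of the guide. Applying Lemma 5 with $\eta=\varepsilon/(k+e)$ gives size $O(n^{1+\varepsilon})$, as required.

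## 7 Upper Bound For OBDDs Parameterized By Rank-Width

We start with a standard observation.

**Lemma 9.** A graph of rank-width $w$ has a vertex order in which every prefix has cut-rank at most $w\log n$.

*Proof.* Root an optimal decomposition at the midpoint of an edge. List the leaves depth-first, visiting the larger subtree first. The path from the root to a leaf enters a second child at most $\log n$ times. Thus the prefix before that leaf is a union of at most $\log n$ subtrees. Cut-rank is subadditive. ∎

**Lemma 10.** Let $\mathcal C$ be monadically dependent. For every $\varphi$ there is $e$ such that, for each $G\in\mathcal C$ of rank-width $w$, the function $\mathcal F_{\varphi,G}$ has an OBDD of size $O(n(2+w\log n)^e)$.

*Proof.* Read the vertices in the order of Lemma 9. Form states as in Section 6.1, with the current prefix $A$ as the configuration. The constant sequence $A,\dots,A$ is a $(2+w\log n)$-chain, so Lemma 1 bounds the number of states for each prefix. ∎

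**Lemma 11.** A hereditary class $\mathcal C$ of subpolynomial rank-width is monadically dependent.

*Proof.* By Lemma 9, each $n$-vertex graph in $\mathcal C$ has an order whose prefixes have cut-rank at most $t=n^{o(1)}$.

Such a graph is described by its order and $O(t^2)$ bits per vertex. To see this, maintain at most $t$ vertices of the prefix whose rows span the cut matrix. For each new vertex, record its adjacency to these vertices. Then record a new spanning set chosen among them and the new vertex, and the expansions of their rows in it. Hence $\mathcal C$ has at most $2^{n^{1+o(1)}}$ labeled graphs on $n$ vertices.

If neighborhoods in $\mathcal C$ had unbounded VC-dimension, then every $s\times s$ binary matrix would occur between two disjoint vertex sets. By heredity, $\mathcal C$ would have at least $2^{s^2}$ labeled graphs on $2s$ vertices. So the VC-dimension is bounded by some $d$.

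A row of a cut matrix is determined by its entries in at most $t$ columns. By the Sauer–Shelah lemma, the vertices of a prefix have at most $m=(t+1)^d$ distinct neighborhoods outside it.

Now sweep along the order. Keep the prefix partitioned by these neighborhoods, merging parts when they become equivalent, and keep the other vertices as singletons. The prefix has at most $m+1$ parts at any time, and every pair of parts that is neither complete nor anticomplete lies inside it. The twin-width is thus at most $m=n^{o(1)}$, and Fact 4(b) applies. ∎

Lemmas 10 and 11 show that (a) implies (b) in Theorem 2.

## 8 Lower Bounds

In both theorems, (b) implies (c) by the inclusions of Section 2.3. It remains to derive (a) from (c).

### 8.1 A Lower Bound For DNNFs

The next lemma adapts the certificate argument of Bova et al. (2016). It balances the variables of the formula instead of the decision variables.

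**Lemma 12.** Let $\varphi$ have $k$ free variables, let $Y$ be a set of at least two of them, and let $D$ be a DNNF for $\mathcal F_{\varphi,G}$. The models of $\varphi$ can be divided into at most $2^k|D|$ groups, each with a set $I$ of free variables such that:

1. $|Y|/3\le|I\cap Y|\le2|Y|/3$;
2. for all $\alpha,\alpha'$ in the group, the assignment that follows $\alpha$ on $I$ and $\alpha'$ elsewhere is a model.

*Proof.* A *certificate* is a subtree of the unfolded circuit that contains the output, both inputs of each of its $\wedge$-gates, one input of each of its $\vee$-gates, and no constant $0$. It mentions each variable at most once. An assignment satisfies $D$ exactly when it satisfies all literals of some certificate.

Choose a certificate for each model $\alpha$. Its positive literals are exactly the $k$ variables $[x=\alpha(x)]$. Indeed, if one were missing, we could set it to $0$, and $D$ would accept an invalid encoding.

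Descend from the output, always towards an input with the most positive literals belonging to $Y$. Stop at the first gate $g$ with at most $2|Y|/3$ of them below it. At least $|Y|/3$ of them are then below $g$. Let $I$ consist of the free variables whose positive literal is below $g$, and group the models by $(g,I)$.

For $\alpha,\alpha'$ in one group, replace the subtree at $g$ in the certificate of $\alpha'$ by the one for $\alpha$. The result is a certificate. Setting just its positive literals to $1$ satisfies $D$ and encodes the combined assignment. ∎

*Proof that (c) implies (a) in Theorem 1.* Suppose that $\mathcal C$ is hereditary and not monadically dependent. Fix $k\ge2$, let $N$ be large, and put $t=\lceil3\log N\rceil$.

A uniformly random graph on $N$ vertices contains $K_{t,t}$ with probability at most $N^{2t}2^{-t^2}=o(1)$. Its number of ordered $k$-cliques is at most $N^k$ and has expectation $\Omega(N^k)$. So some $K_{t,t}$-free graph $F$ on $N$ vertices has $\Omega(N^k)$ ordered $k$-cliques.

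Take $G\in\mathcal C$ with $n\le N^b$ from Fact 4(a). These cliques are the models in $G$ of

$$\varphi_k=\bigwedge_i\mathit{vert}(x_i)\wedge\bigwedge_{i<j}\big(x_i\ne x_j\wedge\mathit{edge}(x_i,x_j)\big).$$

Apply Lemma 12 with all variables in $Y$. In one group, let $V_i$ be the set of values taken by $x_i$. If $x_i\in I$ and $x_j\notin I$, then $V_i$ and $V_j$ are completely joined in $F$, so one of them has fewer than $t$ elements. It follows that all sets $V_i$ on one of the two sides have fewer than $t$ elements. The group thus has at most $t^kN^{2k/3}$ members.

Every DNNF for $\mathcal F_{\varphi_k,G}$ therefore has size $\Omega(N^{k/3}/\log^kN)$. This is not $O(n^c)$ when $k>3bc$. ∎

### 8.2 A Lower Bound For Structured DNNFs

A v-tree may scatter the decision variables of one vertex, so it need not be a rank decomposition. The following lemma shows that scattering does not help.

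**Lemma 13.** Let $t,s\ge1$ and $K=9s$, and let $G$ have rank-width at least $7t$. Consider a tree with inner nodes of degree three and with leaves $[x_i=v]$, for $i\le K$ and $v\in V$. For an edge of this tree, let $A$ and $B$ be the sets of vertices having at least $3s$ of their leaves on its first and second side, respectively. Then, for some edge, $|A\cap B|\ge t$ or $G[A,B]$ has rank at least $t$.

*Proof.* Suppose not. For each $v$, choose an inner node $\mu(v)$ such that none of its three branches contains more than $K/2$ leaves of $v$. One branch contains at least $K/3$ of them, so $v\in A\cap B$ for some edge at $\mu(v)$. Hence each node is chosen by fewer than $3t$ vertices.

An edge splits $V$ according to the side on which $\mu(v)$ lies. At least half of the leaves of $v$ are on that side. The two parts are thus contained in $A$ and $B$, and the cut has rank less than $t$.

For each chosen node, subdivide one incident edge and attach there a binary tree whose leaves are the vertices that chose it. Pruning the rest of the original tree gives a rank decomposition. Each of its cuts either has a side with fewer than $3t$ vertices, or differs from one of the above cuts in fewer than $6t$ vertices. Moving one vertex changes the cut-rank by at most one. The width is therefore less than $7t$, a contradiction. ∎

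**Lemma 14.** Let $\mathcal C$ be monadically dependent. There is $d\ge1$ such that for every $s\ge1$ some quantifier-free formula $\varphi_s$ has the following property. For each $G\in\mathcal C$ of rank-width $w$, every structured DNNF for $\mathcal F_{\varphi_s,G}$ has size $\Omega(w^{s/d})$.

*Proof.* Take $d$ from Fact 2(a) for the formula $E(x,y)$, and put $K=9s$. Let $\Psi$ be the finite set of all formulas

$$\bigwedge_{j=1}^s x_{a_j}=x_{c_j}\qquad\text{and}\qquad\bigwedge_{j=1}^s\neg\big(E(x_{a_j},x_{c_j})\leftrightarrow E(x_{b_j},x_{c_j})\big),$$

where the indices in each formula are distinct elements of $\{1,\dots,K\}$. With new variables $y$ and $y_\psi$, define

$$\varphi_s=\bigwedge_{\psi\in\Psi}(y_\psi=y\rightarrow\psi).$$

By fixing the new variables, we can make $\varphi_s$ equivalent to any chosen $\psi\in\Psi$.

Let $D$ be a structured DNNF for $\mathcal F_{\varphi_s,G}$. We may assume that $t=\lfloor w/7\rfloor$ is large. Apply Lemma 13 to the unrooted tree that the v-tree induces on the leaves $[x_i=v]$. The edge obtained corresponds to a node of the v-tree, so Fact 5 applies to its two sides. The *pattern* of $v$ is the set of indices $i$ for which $[x_i=v]$ is on the first side.

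*Case 1: $|A\cap B|\ge t$.* Choose $Z\subseteq A\cap B$ of size at least $t/2^K$ with a common pattern. Choose the indices $a_j$ inside the pattern and the indices $c_j$ outside it, and select the corresponding formula of the first kind. For $\bar z\in Z^s$, let $\alpha_{\bar z}$ give the value $z_j$ to both $x_{a_j}$ and $x_{c_j}$.

*Case 2: $G[A,B]$ has rank at least $t$.* By subadditivity of rank, there are $A'\subseteq A$ and $B'\subseteq B$, each with a common pattern, such that $G[A',B']$ has rank at least $t/4^K$. It has at least that many distinct rows.

Let $Z\subseteq B'$ be an inclusion-minimal set of columns that separates all distinct rows. Then $(|Z|+1)^d\ge t/4^K$. By minimality, for each $z\in Z$ there are $u(z),u'(z)\in A'$ whose neighborhoods in $Z$ differ exactly at $z$.

Choose $s$ indices $c_j$ outside the pattern of $B'$. The pattern of $A'$ has at least $3s$ elements, so we can choose $2s$ further indices $a_j,b_j$ inside it. Select the corresponding formula of the second kind. For $\bar z\in Z^s$, let $\alpha_{\bar z}$ give $x_{a_j},x_{b_j},x_{c_j}$ the values $u(z_j),u'(z_j),z_j$.

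In both cases, give all remaining variables fixed values that do not depend on $\bar z$. Each $\alpha_{\bar z}$ is then a model. The true decision variables for the $x_{a_j}$, and in Case 2 for the $x_{b_j}$, always lie on the first side. Those for the $x_{c_j}$ always lie on the second side.

Combining the first side of $\alpha_{\bar z}$ with the second side of $\alpha_{\bar z'}$ therefore gives a model only if $\bar z=\bar z'$. No rectangle contains two of these models, so $|D|+1\ge|Z|^s=\Omega(w^{s/d})$. ∎

*Proof that (c) implies (a) in Theorem 2.* By Theorem 1, condition (c) makes $\mathcal C$ monadically dependent. Suppose that its rank-width is not subpolynomial. Then, for some $\gamma>0$, it contains arbitrarily large graphs of rank-width at least $n^\gamma$. On these graphs Lemma 14 gives size $\Omega(n^{\gamma s/d})$. Since $s$ is arbitrary, this contradicts (c). ∎

## 9 Additional Notes

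### 9.1 Formulas With Edge Variables

*Proof of Theorem 3.* A formula with edge variables can be evaluated in the incidence graph, using a unary predicate for the edges. Decision variables of the wrong sort are fixed to $0$, which does not enlarge an FBDD or an OBDD. Conversely, $E(x,y)$ is expressible by incidence, so all our lower bounds remain valid.

If $\mathcal C$ is nowhere dense, then its incidence graphs form a nowhere dense class and have $n^{1+o(1)}$ vertices. Fact 3 and Theorem 1 give almost linear FBDDs.

Suppose that $\mathcal C$ is not nowhere dense. If it is not monadically dependent, Theorem 1 gives the lower bound. Otherwise it is not weakly sparse, by Fact 3. For every $N$, it then contains a graph on $2N$ vertices with a spanning subgraph $K_{N,N}$.

Consider the formula with vertex variables $x_i,y_j$ and edge variables $z_{ij}$, for $1\le i,j\le k$, stating that each $z_{ij}$ has the two distinct ends $x_i$ and $y_j$. It has $N^{2k}$ models with all $x_i$ on the left side of $K_{N,N}$ and all $y_j$ on the right. Apply Lemma 12 with $Y=\{z_{ij}\}$, and keep only these models.

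Fix a group. Call a row or column of the array $(z_{ij})$ *mixed* if it meets both $I$ and its complement. At least $k/3$ rows and columns are mixed. Indeed, if one row lies inside $I$ and another outside, then all columns are mixed. Otherwise one of the two sides, which has at least $k^2/3$ entries, is contained in the mixed rows.

If row $i$ is mixed, then exactly one of $x_i$ and $z_{ij}$ belongs to $I$, for some $j$. Combining two models of the group shows that they agree on $x_i$. The same holds for $y_j$ when column $j$ is mixed. Each group therefore has at most $N^{2k-k/3}$ members, and every DNNF has size $\Omega(N^{k/3})$. This proves the first part.

If $\mathcal C$ has subpolynomial treewidth, then it is weakly sparse by heredity. Rank-width is at most treewidth plus one (Oum 2008), so Lemma 11 and Fact 3 show that $\mathcal C$ is nowhere dense. Its incidence graphs are thus monadically dependent and have subpolynomial rank-width. Lemma 10 gives almost linear OBDDs.

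Conversely, suppose that structured DNNFs are fixed-parameter polynomial on $\mathcal C$. Then $\mathcal C$ is nowhere dense by the first part, and it has subpolynomial rank-width by Theorem 2. On a weakly sparse class, treewidth is bounded by a polynomial in rank-width (Fomin et al. 2010). ∎

### 9.2 Formulas With Set Variables

Neither upper bound extends to free set variables. The formula stating that $X$ is a vertex cover defines a monotone 2-CNF. On graphs of bounded degree, its DNNF size is exponential in the treewidth (Amarilli et al. 2020), and hence superpolynomial on square grids. For OBDDs, the lower bound of Kučera and Martinek (2026) excludes almost linear size already on a class of bounded treewidth.

## 10 Conclusion

On a hereditary graph class, each language from Section 2.3 either represents the models of every first-order formula in almost linear size, or needs exponents that grow without bound with the formula. Only one feature of the language affects the threshold: whether it fixes an order or a v-tree in advance. Languages that do so reach exactly the classes of subpolynomial rank-width. The others reach exactly the monadically dependent classes, and deterministic read-once diagrams already suffice.

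We have not analyzed the time needed to construct the diagrams. It would be interesting to build the FBDDs in almost linear time, and to determine the classes on which the factor $n^\varepsilon$ can be removed.

## References

- Adler, H. and I. Adler (2014). Interpreting nowhere dense graph classes as a classical notion of model theory. *European J. Combin.* 36.
- Amarilli, A., P. Bourhis and P. Senellart (2016). Tractable lineages on treelike instances: limits and extensions. *PODS*.
- Amarilli, A., P. Bourhis, L. Jachiet and S. Mengel (2017). A circuit-based approach to efficient enumeration. *ICALP*.
- Amarilli, A., F. Capelli, M. Monet and P. Senellart (2020). Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64.
- Baldwin, J. T. and S. Shelah (1985). Second-order quantifiers and the complexity of theories. *Notre Dame J. Formal Logic* 26.
- Berkholz, C. and H. Vinall-Smeeth (2023). A dichotomy for succinct representations of homomorphisms. *ICALP*.
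- Bova, S., F. Capelli, S. Mengel and F. Slivovsky (2016). Knowledge compilation meets communication complexity. *IJCAI*.
- Chazelle, B. and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.
- Courcelle, B. (1990). The monadic second-order logic of graphs I. *Inform. and Comput.* 85.
- Darwiche, A. (2011). SDD: a new canonical representation of propositional knowledge bases. *IJCAI*.
- Darwiche, A. and P. Marquis (2002). A knowledge compilation map. *J. Artif. Intell. Res.* 17.
- Dreier, J., N. Mählmann and S. Toruńczyk (2024). Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. *STOC*; arXiv:2403.15201.
- Dreier, J., N. Mählmann, R. McCarty, M. Pilipczuk and S. Toruńczyk (2026a). Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes. arXiv:2607.10941.
- Dreier, J., N. Mählmann, M. Pilipczuk and S. Toruńczyk (2026b). Monadically dependent graph classes have almost bounded merge-width. arXiv:2611.06804.
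- Dreier, J., N. Mählmann and S. Toruńczyk (2026c). First-order model checking on monadically dependent graph classes. arXiv:2611.08143.
- Dvořák, Z. (2018). Induced subdivisions and bounded expansion. *European J. Combin.* 69.
- Fomin, F. V., S. Oum and D. M. Thilikos (2010). Rank-width and tree-width of H-minor-free graphs. *European J. Combin.* 31.
- Grohe, M., S. Kreutzer and S. Siebertz (2017). Deciding first-order properties of nowhere dense graphs. *J. ACM* 64.
- Grohe, M., S. Kreutzer, R. Rabinovich, S. Siebertz and K. Stavropoulos (2018). Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.* 32.
- Kučera, P. and P. Martinek (2026). Parameterized complexity of representing models of MSO formulas. arXiv:2604.08707.
- Nešetřil, J. and P. Ossona de Mendez (2012). *Sparsity: Graphs, Structures, and Algorithms*. Springer.
- Oum, S. (2008). Rank-width is less than or equal to branch-width. *J. Graph Theory* 57.
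- Oum, S. and P. Seymour (2006). Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96.
- Pilipczuk, M., S. Siebertz and S. Toruńczyk (2018). On the number of types in sparse graphs. *LICS*.
- Pipatsrisawat, T. and A. Darwiche (2010). A lower bound on the size of decomposable negation normal form. *AAAI*.
- Razgon, I. (2014). No small nondeterministic read-once branching programs for CNFs of bounded treewidth. arXiv:1407.0491.
- Toruńczyk, S. (2020). Aggregate queries on sparse databases. *PODS*.
- Zhu, X. (2009). Colouring graphs with bounded generalized colouring number. *Discrete Math.* 309.
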